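\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}

\title{Near-Optimal Randomized Navigation to a Point among Unknown Separated Convex Obstacles in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a disk-shaped robot that must reach a known point of a plane containing finitely many unknown convex obstacles, between any two of which it can pass. Let $n\ge2$ be the initial distance to the target, measured in robot radii, and let $L$ be the length of a shortest safe path. We give a randomized strategy that is always safe and has expected travel $O(L\sqrt n\log^7n)$ in every such environment fixed in advance. It uses exact self-localization, contact-range sensing and unrestricted memory. The factor multiplying $L$ depends neither on $L$ nor on the number, sizes or shapes of the obstacles. We also prove that every randomized strategy with a finite sensing range has expected travel $\Omega(L\sqrt n)$ in some such environment. The optimal randomized competitive ratio is therefore $\sqrt n$, up to a polylogarithmic factor.
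\end{abstract}

\section{Introduction}
A navigation law should bring the robot to its target safely and without excessive detours. Safety and convergence have been studied through potential fields \cite{khatib}, navigation functions \cite{kr} and sensor-based reactive laws \cite{ak}. In \cite{sbpt}, Sawant, Berkane, Polushin and Tayebi obtained both properties, by hybrid feedback, for a disk robot among arbitrary convex obstacles in the plane. Their only requirement on the arrangement is that the robot can pass between any two obstacles. Later work treats non-convex obstacles \cite{spt1} and higher dimensions \cite{spt2}. The conclusion of \cite{sbpt} observes that the resulting paths need not be shortest, and suggests choosing the turning direction from local information in order to improve them. This raises the question of how close to the shortest path any sensor-based strategy can be guaranteed to come in these environments.

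The usual measure is the \emph{competitive ratio}, the worst-case quotient of the travel and the shortest path length $L$, expressed as a function of the normalized initial distance $n$. For axis-parallel rectangles, the optimal deterministic ratio is $\Theta(\sqrt n)$ \cite{py,brs}. For the same obstacles, a randomized ratio $O(n^{4/9}\log n)$ was obtained in \cite{bbf}, and a randomized lower bound $\Omega(\log\log n)$ in \cite{krr}. For obstacles of arbitrary shape, travel of order $L^2$ is necessary and sufficient \cite{gr}.

Less is known for general convex obstacles. The bug algorithms of \cite{ls} bound the travel by obstacle perimeters, which can be arbitrarily larger than $L$. In \cite{brs}, a randomized strategy is given for convex polygons confined to a known square room. In \cite{bk}, Berman and Karpinski obtained the randomized ratio $O(n^{3/4})$ for reaching any point of a given \emph{line}, for a point robot among convex obstacles that each contain a circle of unit diameter. For a point target, we know of no published ratio that is sublinear in $n$. Reaching a line through the target does not suffice, because the robot may arrive on the line at a distance of order $L$ from the target, and $L/n$ is unbounded.

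In this paper, we determine the randomized competitive ratio for a point target in the environments of \cite{sbpt}, up to logarithms. The main contributions are as follows:
\begin{enumerate}
\item \textit{Near-optimal travel:} For a disk robot among separated convex obstacles fixed in advance, we give a safe randomized strategy with ratio $O(\sqrt n\log^7n)$ (Theorem \ref{thm:upper}).
\item \textit{Uniformity:} The ratio does not depend on $L$, on the number of obstacles, or on their sizes, orientations and curvatures. The robot knows none of these.
\item \textit{Matching exponent:} No randomized strategy with a finite sensing range has ratio $o(\sqrt n)$ in these environments (Theorem \ref{thm:lower}).
\end{enumerate}

Several ingredients have precedents. The use of a random direction, to which little of the obstacle boundary is nearly parallel, comes from the room problem in \cite{brs}. Enclosing a target between monotone paths is an idea of \cite{brs,bbfy}. Our unbiased moves resemble the harmonic rule of \cite{rs}, and we use doubling search \cite{bcr} and halving on mistakes \cite{lit}. The main new steps are a method for finding a point of a hidden monotone path to the target, and a multiscale search that follows this path with polylogarithmic overhead.

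Section \ref{sec:pre} fixes the notation, and Section \ref{sec:prob} states the problem. The strategy is constructed in Section \ref{sec:design}, and the two theorems are stated in Section \ref{sec:main}. Section \ref{sec:concl} concludes the paper. The proofs are in the Appendix.

\section{Notations and Preliminaries}\label{sec:pre}
\subsection{Notations}
The closed disk of radius $\rho$ about $\z$ is $\mathcal B_\rho(\z)$, and $\D_\rho(\mathcal A)=\mathcal A\oplus\mathcal B_\rho(\0)$. The letters $c,C$ and the constants in $O(\cdot)$ are absolute, and may change between occurrences. In an orthonormal frame centered at $\0$, the coordinates of $\z$ are its abscissa $x(\z)$ and its height $y(\z)$. Its \emph{depth} is $-y(\z)$. A \emph{row} is a horizontal line, and the \emph{wall} is the row $y=0$.

\subsection{Bodies and their vertical order}
A \emph{body} is a compact convex set with $C^1$ boundary. Adapting a term of \cite{sbpt}, we call a boundary point with vertical tangent a \emph{gate}. The left and right gates divide the boundary into its lower and upper parts. A \emph{top} is a highest point of the body.

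For disjoint compact convex sets, write $K\prec K'$ if a point of $K$ lies vertically below a point of $K'$. Let $\preceq$ be the reflexive and transitive closure of $\prec$.

\begin{lemma}\label{lem:basic}
Consider finitely many disjoint compact convex sets in the plane.
\begin{itemize}
\item[$i)$] The relation $\prec$ has no cycle.
\item[$ii)$] If their pairwise distances exceed $2$, then their intersections with a rectangle of sides $a,b\ge1$ have total perimeter $O(ab)$.
\end{itemize}
\end{lemma}
\begin{proof}
Part $i)$ is the theorem of Guibas and Yao \cite{gy}, applied to disjoint convex polygons containing the sets. For $ii)$, the unit neighborhoods of the intersections are disjoint, and by Steiner's formula the area of each is at least the perimeter of the intersection.
\end{proof}

\section{Problem Formulation}\label{sec:prob}
The plane contains finitely many compact convex obstacles $\Ob_i$. The robot is a disk whose radius, including any safety margin, is $r_a>0$. Its center obeys $\dot{\mathbf x}=\mathbf u$. A position is \emph{safe} if it is at distance at least $r_a$ from every obstacle. The start $\s$ and the target $\0$ are safe, and
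\begin{equation}
n:=\|\s\|/r_a\ge2 .
\end{equation}
We write $L$ for the length of a shortest safe path from $\s$ to $\0$.

\begin{assumption}\label{as:sep}
$d(\Ob_i,\Ob_j)>2r_a$ for all $i\ne j$.
\end{assumption}

\begin{assumption}\label{as:info}
The robot knows its position relative to the target, and has a range sensor of finite radius $R_s>r_a$. It has unrestricted memory and computation, and can make random choices. The obstacles are fixed independently of these choices.
\end{assumption}

Our strategy reads the sensor only at distance $r_a$ from an obstacle, and only to find the nearest point of that obstacle. The lower bound holds even if the sensor returns all obstacle points within distance $R_s$.

The competitive ratio of a safe strategy is the supremum of $\mathbb E[\text{travel}]/L$ over all instances with the given value of $n$. Our aim is to make it as small as possible.

\section{Randomized Navigation Strategy}\label{sec:design}
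We choose units in which $r_a=100$, and put $h=\|\s\|=100n$. This section describes one \emph{trial}, which uses a guess $X\ge h$ for $L$.

In a trial, the robot first reaches a line through the target on both sides of the target. It then tilts the rows at random. After the tilt, the path that descends greedily from the target is short in expectation, although the robot cannot see it. The robot locates a point of this path and follows the path upward.

\subsection{Virtual robot}
We steer a virtual point, which may go anywhere at distance at least $25$ from the obstacles.

\begin{lemma}\label{lem:virtual}
The robot can emulate, online and safely, a virtual path of length $\ell$ with travel $O(1+\ell)$. The two positions agree whenever the virtual one is safe. For $\rho\in\{50,55\}$, the robot learns the parts of the bodies $\D_\rho(\Ob_i)$ within distance $20$ of the virtual path.
\end{lemma}
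\begin{proof}
See Appendix \ref{app:virtual}.
\end{proof}

From now on, ``robot'' means the virtual point, and a point is \emph{free} if it is not in the interior of a body. In every family of bodies used below, the pairwise distances are at least $50$, the robot senses to distance $10$, and it may enter a body by up to $10$ units.

\subsection{Random climbs}
A \emph{climb} with parameters $(W,H)$ starts at depth between $0$ and $H$ and repeats the following moves. If it starts on a lower boundary, it begins with move 2.
\begin{enumerate}
\item Go vertically up until a new body $K$ is touched.
\item Let $[a_K,b_K]$ be the set of abscissas of $K\cap\{y\le0\}$. While $a_K<x<b_K$, find the largest $\ell$ with
\[
[x-\ell,x+\ell]\subset[a_K,b_K]\cap[-W,W],
\]
and go along the lower boundary to the abscissa $x-\ell$ or $x+\ell$, as decided by a fair coin.
\item In a \emph{biased} climb only: if the robot is at a left gate, follow the boundary upward to the top of $K$.
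\end{enumerate}
A climb stops with \emph{success} on reaching the wall. A biased climb also succeeds on reaching $x=W$. A climb \emph{fails} if it otherwise reaches $|x|=W$, if a coin step ends at depth greater than $8H$, or if its vertical moves exceed $8H$ in total length.

\begin{lemma}\label{lem:climb}
Let a path of length at most $Y$, disjoint from the bodies, join a point $\s'$ to $\0$. Let a climb start at $\s'$, or on the lower boundary of a body $K$ with $\{\s'\}\preceq K$. Let $x_0$ be its initial abscissa, and assume $W\ge30\max\{Y,|x_0|\}$ and $1\le H\le W$. Then:
\begin{itemize}
\item[$i)$] the climb succeeds with probability at least $1/2$, meets $O(H)$ bodies and stays at depth at most $16H$;
\item[$ii)$] its expected travel outside move 3 is $O(W\sqrt H)$;
\item[$iii)$] the expected total height gained in move 3 is at most $H$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{app:climb}.
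\end{proof}

\subsection{Enclosing the target}
A \emph{node} is a body $\D_{55}(\Ob_i)$ or a free point of the wall. A \emph{link} is a vertical segment that joins two nodes and otherwise avoids the bodies. Its lower end is its \emph{foot}, and its upper end is its \emph{head}.

\begin{lemma}\label{lem:enclose}
Let $X\ge L$, and let $X_1=CX$ for a suitable constant $C\ge1$. With expected travel $O(X\sqrt h\log h)$, the robot either reaches $\0$, or finds a frame, a point $\s'$ and nodes $N_0,\dots,N_r$, with $r=O(h)$, such that:
\begin{itemize}
\item[$i)$] a safe path of length at most $X_1$ joins $\s'$ to $\0$;
\item[$ii)$] $N_0$ meets the wall to the left of $\0$, $N_r$ meets it to the right, and consecutive nodes are joined by links, in either direction;
\item[$iii)$] for $0<j<r$, the node $N_j$ is a body with $\{\s'\}\preceq N_j$, and a point of its lower boundary is known;
\item[$iv)$] these links, wall points and boundary points lie on a known path in $[-61X_1,61X_1]\times[-34h,0]$, of expected length $O(X\sqrt h\log h)$.
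\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{app:enclose}.
\end{proof}

\subsection{Random tilt of the rows}
In the frame of Lemma \ref{lem:enclose}, put
\begin{equation}\label{eq:par}
W=3000X_1,\quad D=1000h,\quad \tau=\frac{W}{\sqrt h},\quad \omega=\frac{W}{h^3}.
\end{equation}
Draw $\kappa$ uniformly from $[0,1/(100W)]$, and change coordinates on $[-2W,2W]^2$ by
\begin{equation}\label{eq:proj}
(x,y)\mapsto\frac{(x,y)}{1+\kappa x}.
\end{equation}
This projective map preserves convexity, vertical lines and the order on them, the wall and the target. It changes lengths by less than $10\%$. We use the new coordinates for the rest of the trial. The robot will not approach the boundary of the square, so we may cut the bodies there.

Let $\Q=[-W,W]\times[-D,0]$. Call a boundary point \emph{flat} if its unit tangent has vertical component less than $1/\tau$ in absolute value. Let $F$ be the total length of the flat boundary in $\Q$ below the wall. For an interval $I$ of heights, put
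\begin{equation}\label{eq:mu}
\mu(I)=\tau|I|+(\text{the part of $F$ at heights in $I$}).
\end{equation}
A path in $\Q$ that is made of vertical segments and boundary arcs, and whose height increases strictly within $I$, has length at most $\mu(I)$.

\begin{lemma}\label{lem:flat}
One has $\mathbb E F=O(W\sqrt h\log h)$. Almost surely, in $\Q$ below the wall, no boundary contains a horizontal segment, and no top has the abscissa of a gate or of $\0$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:flat}.
\end{proof}

\subsection{Probes and the descent path}
The \emph{probe} from a free point of $\Q$ is the following upward path. On the boundary of a body, it goes uphill along the boundary to the top, turning right if it is at the lowest point. At a top, or away from the bodies, it goes vertically up. If it reaches a side $x=\pm W$, the robot stops, and the probe is continued formally up that side. Points of the sides are allowed as formal starting points.

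Let $\Phi_y(\z)$ be the abscissa at which the probe from $\z$ reaches the row $y$. Two probes that meet coincide afterwards, so $\Phi_y$ is nondecreasing along each lower row.

A \emph{mark} is any point $\q\in\Q$ with $|x(\q)|<W$, free or not. For $y(\z)\le y(\q)$, the \emph{sign} of $\z$ for $\q$ is negative if $\Phi_{y(\q)}(\z)<x(\q)$, and positive otherwise. A \emph{bracket} for $\q$ is a pair of points on one row, at distance at most $\omega$, with opposite signs for $\q$.

The \emph{descent path} $\beta$ starts at $\0$ and goes vertically down. When it would enter the interior of a body, it slides downhill along the upper boundary to a gate, and then goes vertically down again. It ends, at a height $y_0$, on first reaching a side or the bottom of $\Q$. By Lemma \ref{lem:flat}, it is well defined, contains no top, and has strictly decreasing height.

The robot reflects the $x$-axis with probability $1/2$, reversing the list of nodes if it does so. With probability at least $1/2$,
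\begin{equation}\label{eq:good}
\beta\text{ does not end on the side }x=W .
\end{equation}
We assume \eqref{eq:good} in Lemmas \ref{lem:sides}--\ref{lem:follow}.

The path $\beta$ divides $\Q$ into a left and a right part. A point of $\Q\setminus\beta$ is called \emph{left} or \emph{right} accordingly. The intersection of a body with $\Q$ is convex, so it lies on one side of $\beta$. We give this designation to the body and to its boundary points in $\Q$.

\begin{lemma}\label{lem:sides}
The following hold, with signs taken for $\0$.
\begin{itemize}
\item[$i)$] Left points are negative. A right point is positive if it is above the height $y_0$, or if it lies on a body $K'$ with $K\preceq K'$ for some left body $K$.
\item[$ii)$] A link between a left and a right node has its foot on $\beta$. A link whose upper node is left has its foot above $y_0$.
\item[$iii)$] A biased climb in $\Q$ that starts on a right body cannot end on the wall to the left of $\0$.
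\item[$iv)$] Every row of $\Q$ above $y_0$ contains free points of both signs arbitrarily close to $\beta$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{app:sides}.
\end{proof}

Below the unknown height $y_0$, a probe from a right point can reach the left side and give a misleading sign. A binary search with probes along $N_0,\dots,N_r$ can therefore miss $\beta$. We first use biased climbs to find a sequence of nodes on which the signs are reliable.

\begin{lemma}\label{lem:locate}
Let $X\ge L$. With expected travel $O(W\sqrt h\log^3h)$, the robot reaches either $\0$, or a bracket for $\0$ that lies above $y_0$ and within distance $1$ of $\beta$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:locate}.
\end{proof}

\subsection{Following the descent path}
All later brackets are above $y_0$. Sending a probe to the wall after every small advance would be too expensive. Instead, the robot guesses a mark on a nearer row, works toward it, and checks the result afterwards. Put
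\[
m=\lceil10\log_2h\rceil,\qquad B=m^2 .
\]

The procedures below return a \emph{report}. It contains at most $m$ points, called \emph{witnesses}, each with a recorded sign. A report is of one of two kinds.
\begin{itemize}
\item A \emph{proposal} gives a pair of points on a higher row, a known route to it, and a number called its \emph{gain}. The pair is a bracket for every mark, on or above that row, for which the recorded signs are correct.
\item A \emph{refutation} has recorded signs that cannot all be correct for $\0$.
\end{itemize}

\begin{lemma}[One step]\label{lem:step}
There is a number $\tau'=C\tau$ with the following property. Let the robot be at a bracket for $\q$ on a row $y<y(\q)$. With at most $m$ probes to the row of $\q$, and further travel $O(m\tau)$, it obtains a report whose signs are correct for $\q$. The witnesses and the proposed pair, if any, are reached by known routes of length at most $\tau'$. A proposed pair lies on a row $y_+$ with $y<y_+\le\min\{y+1,y(\q)\}$, and either $y_+=y(\q)$ or $\mu([y,y_+])\ge\tau$.
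\end{lemma}
\begin{proof}
See Appendix \ref{app:step}.
\end{proof}

Algorithm \ref{alg} combines such steps at several scales. A step has gain $1$. A \emph{jump} at level $k$ with route length $\ell$ has gain $2B^k+\ell/\tau'$. Gains add under concatenation. At the end of every call, the robot goes back to the point where the call began.

\begin{algorithm}[t]
\caption{$\mathrm{Advance}_k(v,\q)$, where $v$ is a bracket for $\q$ on a row $y$ with $0<y(\q)-y\le2B^{k+1}$.}\label{alg}
\begin{algorithmic}[1]
\STATE If $k=0$, \textbf{return} the report of Lemma \ref{lem:step}.
\STATE Let $y'$ be the least multiple of $B^k$ with $y'\ge y+B^k$.
\STATE Set $J=[-W,W]$ and $G=0$.
\LOOP
\IF{$y'\ge y(\q)$}
\STATE Set $\q'=\q$.
\ELSE
\STATE Intersect $J$ with the interval between the values of $\Phi_{y'}$ at the two points of $v$.
\STATE If $|J|\le\omega$, \textbf{return} a jump: propose the ends of $J$ on the row $y'$, witnessed by the two points whose probes produced these ends.
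\STATE Let $\q'$ be the midpoint of $J$ on the row $y'$.
\ENDIF
\STATE Call $\mathrm{Advance}_{k-1}(v,\q')$, and find the signs of its witnesses for $\q$.
\IF{a witness $\z$ has different signs for $\q$ and $\q'$}
\STATE Replace an end of $J$ by $\Phi_{y'}(\z)$: the right end if $\z$ is positive for $\q$, and the left end otherwise.
\ELSIF{the report is a refutation}
\STATE \textbf{return} it.
\ELSE
\STATE Accept the proposal and add its gain to $G$.
\STATE If $G\ge B^k$ or the pair is on the row of $\q$, \textbf{return} the concatenation of the accepted proposals, with the witnesses of the last one.
\STATE Move to the proposed pair and call it $v$.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The jumps end the halving at the relative precision $h^{-3}$. For this reason, no factor $\log L$ appears in the result.

\begin{lemma}\label{lem:follow}
From the bracket of Lemma \ref{lem:locate}, repeated calls of Algorithm \ref{alg} lead to $\0$ with travel $O(m^6(W\sqrt h+F))$.
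\end{lemma}
\begin{proof}
See Appendix \ref{app:follow}.
\end{proof}

\section{Safety and Competitive Analysis}\label{sec:main}
The strategy runs five independent trials for each of $X=h,2h,4h,\dots$, and stops on reaching the target. A trial is abandoned if one of its instructions cannot be carried out, or if its travel reaches $C_*X\sqrt h\log^7h$, where $C_*$ is a large constant. The robot then retraces its path to $\s$.

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:sep} and \ref{as:info} hold, and let $n\ge2$. Under the above strategy,
\begin{itemize}
\item[$i)$] the robot is safe at all times;
\item[$ii)$] it almost surely reaches the target after a finite travel;
\item[$iii)$] its expected travel is at most $CL\sqrt n\log^7n$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $n\ge2$, every finite $R_s$ and every safe randomized strategy under Assumption \ref{as:info}, there is an instance satisfying Assumption \ref{as:sep}, with $\|\s\|=nr_a$, on which the expected travel is at least $cL\sqrt n$. The obstacles can be taken to be line segments.
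\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

\section{Conclusions}\label{sec:concl}
For a disk robot among unknown separated convex obstacles in the plane, the optimal randomized competitive ratio for reaching a point lies between $c\sqrt n$ and $C\sqrt n\log^7n$. We have not optimized the power of the logarithm, and we do not know whether a logarithmic factor is necessary. The strategy stores what it has seen and assumes exact measurements. Whether a feedback with few internal states, such as that of \cite{sbpt}, can approach this ratio remains open.

\appendices
\section{Proof of Lemma \ref{lem:virtual}}\label{app:virtual}
If $25\le d(\z,\Ob_i)\le100$, let $\Pi$ be the projection onto $\Ob_i$ and put
\[
\pi(\z)=\Pi(\z)+100\,\frac{\z-\Pi(\z)}{\|\z-\Pi(\z)\|}.
\]
At safe points, put $\pi(\z)=\z$. By Assumption \ref{as:sep}, the map $\pi$ is well defined and continuous, and takes safe values. Both $\Pi$ and $\mathrm{Id}-\Pi$ are $1$-Lipschitz, so $\pi$ multiplies lengths by at most $5$. The real robot moves along $\pi(\z)$.

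In each unit of virtual travel, it touches a bounded number of the curves $\partial\D_{100}(\Ob_i)$. On touching one, it explores the curve for a fixed distance in both directions. This reveals what is needed to follow $\pi$ during that unit, together with the parallel arcs of $\partial\D_\rho(\Ob_i)$.

Two points of $\partial\D_\rho(\Ob_i)$ with unit normals $\nu,\nu'$ are at least $\rho\|\nu-\nu'\|$ apart. The normals at the boundary points within distance $21$ of $\z$ thus differ by less than $60^\circ$. These points lie on one arc of bounded length through the boundary point nearest to $\z$, so a fixed exploration distance suffices.

\section{Proof of Lemma \ref{lem:climb}}\label{app:climb}
\emph{Depth.} A lower boundary is the graph of a convex function, and moves 1 and 3 go upward. The depth, observed after each coin step or other move, is therefore a nonnegative supermartingale. It follows that moves 1 and 3 gain expected height at most $H$, which gives $iii)$. It also follows that each of the two failures involving $8H$ has probability at most $1/8$.

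During a coin step, the depth is a nonnegative concave function on $[x-\ell,x+\ell]$, with value at most $8H$ at $x$. It is thus at most $16H$. Vertical moves between bodies have length at least $50$, so $O(H)$ bodies are met.

\emph{Sides.} Let $K_1\prec K_2\prec\cdots$ be the bodies met, so that $\{\s'\}\preceq K_1$. Let $\gamma$ be the given path. The \emph{shadow} of $K_i$ is the closed set of points in or vertically below $K_i\cap\{y\le0\}$. Let $\z_k$ be the last point of $\gamma$ in the union of the shadows of $K_1,\dots,K_k$, or $\s'$ if there is none. Put $\xi_k=x(\z_k)$. We claim that
\begin{equation}\label{eq:outside}
\xi_k\notin(a_{K_k},b_{K_k}).
\end{equation}
Otherwise, $\z_k$ is strictly below or strictly above $K_k\cap\{y\le0\}$. In the first case, $\gamma$ remains in the shadow of $K_k$ just after $\z_k$, contrary to the definition. In the second case, $\z_k$ equals $\s'$ or lies in the shadow of some $K_i$ with $i<k$. Then $K_k\prec\{\s'\}$ or $K_k\prec K_i$, contrary to Lemma \ref{lem:basic}. This proves \eqref{eq:outside}.

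The number $\xi_k$ is determined before any coin is tossed on $K_k$. By \eqref{eq:outside}, the function $(\xi_k-x)_+$ is affine on $[a_{K_k},b_{K_k}]$. It is therefore a martingale during move 2. It does not increase during move 3, which goes to the right. The points $\z_k$ advance along $\gamma$, so $\sum_k|\xi_{k+1}-\xi_k|\le Y$ and $|\xi_k|\le Y$. At the end of the climb,
\[
\mathbb E(\xi-x)_+\le2Y+|x_0| .
\]
The probability of reaching $x=-W$ is thus at most $(2Y+|x_0|)/(W-Y)<1/8$. For an unbiased climb, the same bound holds for $x=W$. This proves $i)$.

\emph{Travel.} Each coin step ends move 2 with probability at least $1/2$. The expected number of coin steps is therefore $O(H)$.

If $U$ is a submartingale with values in $[0,M]$, then $\mathbb E\sum(\Delta U)^2\le\mathbb E\sum\Delta(U^2)\le M^2$. We apply this to $x+W$ and to $y+16H$. Let $\eta$ be the larger of the two possible absolute height changes in a coin step. We obtain
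\[
\mathbb E\sum\ell^2\le4W^2,\qquad \mathbb E\sum\eta^2\le2(16H)^2 .
\]
By convexity, the lower boundary over $[x-\ell,x+\ell]$ has length at most $2\ell+4\eta$. The robot finds $\ell$ by exploring both directions with doubling arc lengths, never passing a gate, the wall, a side or the depth $16H$. A coin step thus costs $O(1+\ell+\eta)$. The Cauchy--Schwarz inequality gives $ii)$.

\section{Proof of Lemma \ref{lem:enclose}}\label{app:enclose}
Until the last part of the proof, we use the bodies $\D_{50}(\Ob_i)$. If the robot comes within distance $10$ of $\0$, it goes straight there, so assume that this does not happen. Given a reference frame, let frame $\theta$ be its counterclockwise rotation by $\theta$.

We maintain angles $\theta_R<\theta_L$ and two paths from $\s'$. The \emph{right path} stays below the wall of frame $\theta_R$ until it ends on that wall, to the right of $\0$. The \emph{left path} does the same in frame $\theta_L$, and ends to the left of $\0$.

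\emph{Initialization for $X\le h^4$.} Take $\s'=\s$, with $\s$ vertically below $\0$ in the reference frame. Take $\theta_R=-\pi/2$ and $\theta_L=\pi/2$. Both paths consist of the point $\s$.

\emph{Initialization for $X>h^4$.} Walk along the segment from $\s$ to $\0$, which crosses $O(h)$ bodies. At each of them, follow the boundary in each direction, until reaching either the other end of the chord or the distance $X/h$ from $\0$. A convex arc in a disk of radius $X/h$ has length at most $2\pi X/h$, so the whole walk costs $O(X)$.

Unless $\0$ is reached, there is a body on which both arcs from the entry point $\mathbf e$ reach the distance $X/h$. Let $\nu$ be the outward normal at $\mathbf e$, and put $\s'=\mathbf e+50\nu=\pi(\mathbf e)$. The reversed real path, followed by a shortest path from $\s$, gives $i)$.

Let $-\nu$ be the upward direction of the reference frame. Put $\sin\delta=2h^2/X$, $\theta_R=-\delta$ and $\theta_L=\delta$. The point $\s'$ is below the wall in all frames between these. The right path goes from $\s'$ to $\mathbf e$ and then along the arc to the right of the directed line from $\mathbf e$ to $\0$. It stops at the wall of frame $-\delta$.

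We check that it stops to the right of $\0$. Its first segment lies in $y<0$, where that wall has $x>0$. If $\mathbf e$ is below that wall, consider the wedge between the line from $\mathbf e$ to $\0$ and the tangent at $\mathbf e$, which contains the arc. The wall cuts from this wedge a triangle with vertices $\mathbf e$, $\0$ and a point to the right of $\0$ at distance at most $h/\sin\delta=X/(2h)$. The arc must leave the triangle, and can do so only through its side on the wall. The left path is symmetric. Both paths have depth at most $2h$ in their own frames.

\emph{Bisection.} In frame $(\theta_R+\theta_L)/2$, repeat unbiased climbs from $\s'$, with parameters $(30X_1,2h)$, until one succeeds. According to the side on which it ends, replace $\theta_R$ or $\theta_L$ and the corresponding path. For either initialization, $O(\log h)$ rounds give
\[
\theta_L-\theta_R\le1/(60X_1).
\]
By Lemma \ref{lem:climb}, the expected travel is $O(X\sqrt h\log h)$.

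\emph{The nodes.} Use frame $\theta_L$. Both paths lie within distance $60X_1$ of $\0$. Their heights therefore lie in $[-33h,1]$, and their ends have height at least $-1$. They consist of boundary arcs and of upward segments of total length $O(h)$. Each of these segments has horizontal extent at most $1$.

Replace each segment by a vertical one with the same initial point and final height, followed by a horizontal piece if the segment ended on a body. Extend each path vertically to the wall if necessary. Now pass to the bodies $\D_{55}(\Ob_i)$. They contain all the arcs and horizontal pieces. Outside them, both paths go vertically up, so every body $K$ that they meet satisfies $\{\s'\}\preceq K$.

Join the reversed left path to the right path. The result contains a subpath below the wall, from a wall point left of $\0$ to a wall point right of $\0$. List the bodies that this subpath meets, and include each of its endpoints that lies in no body. If it visits $\s'$, it leaves and re-enters one body along the same segment, and we list that body once.

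Consecutive nodes are then joined by links. Each intermediate body is entered from below by one of the two paths, at a point of the subpath. Links between bodies have length at least $90$, so $r=O(h)$. The changes moved the paths by at most $2$ and added length $O(h)$. This proves $ii)$--$iv)$.

\section{Proof of Lemma \ref{lem:flat}}\label{app:flat}
We work in the coordinates preceding \eqref{eq:proj}. Consider a boundary point with $|x|\le2W$, depth $d\in(0,2D]$ and unit tangent $(u_1,u_2)$. The derivative of the new height along the tangent is
\[
\frac{u_2+\kappa(xu_2+du_1)}{(1+\kappa x)^2}.
\]
If the point becomes flat, then
\begin{equation}\label{eq:flat}
|u_2+\kappa(xu_2+du_1)|\le2/\tau .
\end{equation}
If \eqref{eq:flat} holds for some admissible $\kappa$, then $0.98|u_2|\le2/\tau+d/(100W)$. Hence $|u_1|\ge0.9$ and $|xu_2|\le5\sqrt h+d/40$. For $d\ge20\sqrt h$, this gives $|xu_2+du_1|\ge d/2$, so \eqref{eq:flat} confines $\kappa$ to an interval of length $8/(\tau d)$.

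For every $d$, the probability of becoming flat is therefore $O(\sqrt h/(1+d))$. By Lemma \ref{lem:basic}, each unit interval of depths contains boundary of length $O(W)$. Summing over these intervals bounds $\mathbb EF$.

A given boundary point below the wall acquires a horizontal tangent for at most one $\kappa$. The boundaries contain countably many maximal segments. The gates do not depend on $\kappa$ and have finitely many abscissas. Thus only countably many values of $\kappa$ are excluded.

\section{Proof of Lemma \ref{lem:sides}}\label{app:sides}
We first show that a free upward vertical segment in $\Q$, starting off the sides and the bottom, can meet $\beta$ only if it starts on $\beta$. Otherwise, let $\z$ be its first point on $\beta$. If $\beta$ continues vertically down from $\z$, then $\z$ is not the first such point. If it does not, the points just below $\z$ are interior to a body. Both cases are impossible.

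This proves $ii)$. Indeed, a link between a left and a right node meets $\beta$. The foot of a link with a left upper node lies on $\beta$ or to its left, hence above $y_0$.

Tops are not on $\beta$. A probe that starts at a left or a right point therefore consists of points of the same kind, until it reaches the wall or a side. Also, a right gate of a right body is not on $\beta$, since otherwise the body would lie to the left of $\beta$. A biased climb leaves each body at its top or at a right gate, and $iii)$ follows.

By \eqref{eq:good}, a probe from a left point ends on the left side, or on the wall to the left of $\0$. The point is therefore negative. A right point can be negative only if $\beta$ ends on the left side and the probe reaches that side at a height at most $y_0$. This is impossible for a point above $y_0$.

Suppose that it happens for a point of $K'$, where $K\preceq K'$ and $K$ is left. Let $Z'$ and $Z$ be the bodies along which the probe and $\beta$, respectively, reach the left side. Then $K'\preceq Z'\preceq Z$. Take an interior point $\z$ of $K\cap\Q$. The last point of $\beta$ with abscissa $x(\z)$ lies below $\z$, on the upper boundary of a body $Z_1$. Thus $Z_1\ne K$ and $Z_1\prec K$. The bodies along $\beta$ decrease in the vertical order, so
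\[
K\preceq K'\preceq Z'\preceq Z\preceq Z_1\prec K .
\]
This contradicts Lemma \ref{lem:basic} and proves $i)$.

For $iv)$, let $\z$ be the point of $\beta$ on the row. If $\z$ is on no body, take nearby points on its two sides. Otherwise, the row crosses the boundary of a body transversally at $\z$. Take $\z$ and nearby points on the side away from that body. In both cases, $i)$ gives opposite signs.

\section{Proof of Lemma \ref{lem:locate}}\label{app:locate}
Label $N_0$ by $0$ and $N_r$ by $1$. To label another node, repeat biased climbs with parameters $(W,40h)$ from its known lower boundary point, until one succeeds. Lemma \ref{lem:climb} applies, with $Y=1.1X_1$, and the climbs stay in $\Q$. The label is $0$ if the successful climb ends on the wall to the left of $\0$, and $1$ otherwise. We may assume that no climb ends at $\0$.

Binary search finds consecutive nodes $N$ and $N'$ with labels $0$ and $1$. By Lemma \ref{lem:sides}-$iii)$, the node $N$ is left. The climb from $N'$ supplies an ascending sequence of links from $N'$ to a right node. If $N'=N_r$, this sequence is empty. There are two cases.
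\begin{itemize}
\item The link between $N$ and $N'$ ascends from $N$. We put it at the beginning of the sequence.
\item It ascends from $N'$. By Lemma \ref{lem:sides}, its foot is above $y_0$, and a probe from the foot tells whether $N'$ is left or right. If $N'$ is right, this link joins a left and a right node.
\end{itemize}
Unless such a link has been found, we have an ascending sequence of $O(h)$ links from a left body to a right node. By Lemma \ref{lem:sides}-$i)$, a probe from the head of any of these links gives the correct side of the upper node. A second binary search finds a link between a left and a right node.

The foot of this link is on $\beta$, so it is above $y_0$ and is not a top. Take a point of the link just above the foot, and the nearby boundary point of the lower body on the same row. These points are as close to the foot as we wish, and have opposite signs. They form the required bracket.

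We used $O(\log h)$ climbs in expectation. Given $\kappa$, each has expected travel $O(W\sqrt h+F)$, by Lemma \ref{lem:climb} and \eqref{eq:mu}, since no body is met twice. We also used $O(\log h)$ probes, each of length at most $\tau D+F$, and $O(\log h)$ trips along the climbs and along the path of Lemma \ref{lem:enclose}. Lemma \ref{lem:flat} gives the stated bound.

\section{Proof of Lemma \ref{lem:step}}\label{app:step}
Let $\Sigma=\{-D-1\le y\le1\}$ and $K^-=\{\z:\mathcal B_{10}(\z)\subset K\}$. From the bracket of Lemma \ref{lem:locate} onward, the robot stays in $\Sigma$ and outside the interiors of the sets $K^-$. Call a point \emph{accessible} if it can be reached in this way. All points of $\beta$, and all points close to $\beta$, are accessible.

\emph{Local exploration.} We claim that, from a free point $\z\in\Q$, travel $O(\tau)$ suffices to find all accessible free points of
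\[
\mathcal N(\z)=\z+[-2\omega,2\omega]\times[-1,1],
\]
together with routes of length $O(\tau)$ to them.

For $\omega\le1$, the sensor suffices. Otherwise, let $\mathcal R$ be the part of $\Sigma$ within horizontal distance $2\omega(D+4)$ of $\z$. The robot explores its component of $\mathcal R$ with the interiors of the sets $K^-$ removed. It does so by depth-first search along the boundaries and the lines of a unit grid. By Lemma \ref{lem:basic}, this costs $O(\omega D^2)=O(\tau)$.

Let $\z'\in\mathcal N(\z)$ be free and accessible. Suppose that the segment from $\z$ to $\z'$ meets the interior of $K^-$ at a point $\mathbf p$. We show that $K\cap\Sigma$ has no point $\mathbf p'$ at horizontal distance $2\omega(D+2)$ or more from $\mathbf p$. If it had, then for some $\lambda\in[0,1/(D+2)]$ the point $\mathbf p+\lambda(\mathbf p'-\mathbf p)$ would have the abscissa of $\z$ or of $\z'$, and would be within distance $2$ of that point. By convexity, it is the center of a disk of radius $10(1-\lambda)>2$ contained in $K$. This contradicts the freeness of $\z$ and $\z'$.

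So $K^-\cap\Sigma$ avoids the vertical edges of $\mathcal R$. It does not meet both horizontal edges, because $\z'$ is accessible. It can therefore be bypassed within $\mathcal R$, and the claim follows.

\emph{The step.} The robot stands at a free point $\z$ of the bracket. The other point is either a formal side point, or has been visited and is reached by local exploration. Let $y_+\le\min\{y+1,y(\q)\}$ be maximal such that the probes from both points, stopped at the sides, have length at most $\tau$ below the row $y_+$. By \eqref{eq:mu}, either $y_+=y(\q)$ or $\mu([y,y_+])\ge\tau$.

The robot walks these two pieces and explores $\mathcal N(\z)$. Let $\mathcal E$ be the set of free points of $\Q$ on the row $y_+$ that are within distance $3$ of the pieces or are found in $\mathcal N(\z)$. It is a known finite union of closed intervals, and its points have routes of length $O(\tau)$.

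Find the signs of the two extreme points of $\mathcal E$. While the current pair has opposite signs and is more than $\omega$ apart, find the signs of the points of $\mathcal E$ nearest to its midpoint on either side. This either halves the pair, or yields two points of opposite signs with no point of $\mathcal E$ between them, in which case we stop. If a bracket is obtained, propose it, with its two points as witnesses. Otherwise, return as a refutation all the tested points and the two points of the old bracket. Since $2W/\omega=2h^3$, there are at most $m$ of them.

It remains to show that the second outcome is impossible if all these signs are correct for $\0$. In that case, Lemma \ref{lem:sides}-$i)$ shows that $\beta$ lies between the two probes from the old bracket. Its abscissa on the row $y_+$ then lies between those of the old bracket, or is attained on one of the two walked pieces. So $\mathcal E$ contains all free points of this row near $\beta$. By Lemma \ref{lem:sides}-$iv)$, it contains arbitrarily close points of opposite signs. Signs are monotone along the row, so the search finds a bracket.

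\section{Proof of Lemma \ref{lem:follow}}\label{app:follow}
\emph{Correctness.} The gain of a proposal is at least its increase in height, and at least its route length divided by $\tau'$. We prove by induction on $k$ that a call at level $k$ terminates and has three properties:
\begin{itemize}
\item its recorded signs are correct for $\q$;
\item a proposal has gain at least $B^k$ or reaches the row of $\q$;
\item its witnesses have known routes of length at most $2\tau'B^k$ from the start of the call.
\end{itemize}
For $k=0$, this is Lemma \ref{lem:step}.

Let $k\ge1$ and $y'<y(\q)$. The left and right ends of $J$, viewed on the row $y'$, are always negative and positive for $\q$, respectively. A jump is therefore a valid proposal. Its route goes to a witness whose probe has not reached a side, and then follows that probe. The intersection in line 8 makes $v$ a bracket for $\q'$, as the inner call requires.

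Suppose that a witness $\z$ is negative for $\q'$ and positive for $\q$. Then $\Phi_{y'}(\z)$ lies to the left of the midpoint of $J$. By monotonicity, it lies to the right of the left end of $J$. The update therefore at least halves $J$. The other kind of disagreement is symmetric. Hence there are at most $m$ disagreements. If $y'\ge y(\q)$, there are none.

An accepted proposal has gain at least $B^{k-1}$ or reaches the row of $\q'$. In the latter case the call ends, since either $\q'=\q$ or the height has increased by at least $B^k$. So the loop makes at most $B+m$ inner calls, and the first two properties hold. The robot executes a proposal only while $G<B^k$. The executed routes thus have total length less than $\tau'B^k$, and the third property follows by induction.

Let $k_*\ge0$ be minimal with $B^{k_*+1}\ge D$. Then $k_*\le m$ and $B^{k_*}\le D$. The robot repeatedly calls $\mathrm{Advance}_{k_*}(v,\0)$ and executes the proposal. No refutation can be returned. When the bracket is on the wall, $\0$ lies between its two points, and one local exploration reaches it.

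\emph{Total gain.} The executed proposals form a sequence of steps and jumps, whose height intervals have disjoint interiors. All marks lie on integer rows. With at most $D+1$ exceptions, a step over an interval $I$ therefore has $\mu(I)\ge\tau$. A jump at level $k$ has $|I|\ge B^k$ and route length at most $2\tau'B^k+\mu(I)$, so its gain is $O(\mu(I)/\tau)$. The total gain is thus $O(D+F/\tau)$, and the number of calls at level $k_*$ is
\begin{equation}\label{eq:calls}
O\big((D+F/\tau)/B^{k_*}\big).
\end{equation}

\emph{Flat parts of probes.} The robot remembers its probes. It ends a probe as soon as it meets an earlier probe with the same destination row, since the result is then known. For each destination row, a flat arc is therefore walked at most once in each direction.

A boundary point at height $y$ can be used only for the wall, or for a row in $[y,y+2B^k]$ that is a multiple of $B^k$, with $1\le k\le k_*$. There are $O(m)$ such rows. The flat parts of all probes to destination rows thus cost $O(mF)$ in total.

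\emph{Remaining travel.} Let $A_k$ bound the remaining travel of a call at level $k$. Apart from its flat parts, a probe in such a call has length at most $2\tau B^{k+1}$. Therefore $A_0\le Cm\tau B$ and
\[
A_k\le(B+m)\big(A_{k-1}+Cm\tau B^{k+1}\big).
\]
With $\alpha_k=A_k/(\tau B^k)$ and $B=m^2$, this reads
\[
\alpha_k\le(1+1/m)(\alpha_{k-1}+Cm^5).
\]
Since $k_*\le m$, we get $\alpha_{k_*}=O(m^6)$. By \eqref{eq:calls}, the calls cost $O(m^6(\tau D+F))$. Executing their proposals costs at most $\tau'$ times the total gain. Finally, $\tau D=1000W\sqrt h$.

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Safety follows from Lemma \ref{lem:virtual}. Let $X\ge L$. The event \eqref{eq:good} has probability at least $1/2$. By Lemmas \ref{lem:enclose}, \ref{lem:flat}, \ref{lem:locate} and \ref{lem:follow}, a trial without a travel limit reaches $\0$ almost surely on this event. The expectation of its travel, restricted to this event, is $O(X\sqrt h\log^7h)$.

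For large $C_*$, Markov's inequality shows that the trial with the limit succeeds with probability at least $1/4$. Five trials all fail with probability less than $1/4$.

Since $L\ge h$, the first guess $X_0\ge L$ satisfies $X_0\le2L$, and the earlier guesses sum to less than $X_0$. The expected travel is at most
\[
C\sqrt h\log^7h\,\Big(X_0+\sum_{j\ge0}4^{-j}2^jX_0\Big)=O(L\sqrt n\log^7n).
\]
This proves $iii)$, and $ii)$ follows.

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Here we take $r_a=1$. We may assume that $n$ exceeds a large constant. We build a closed barrier around the target that is thin near $\s$, yet expensive to cross everywhere except at one hidden opening.

\emph{The shell.} Fix a smooth Jordan curve with a straight piece of length $2$ and with $\lceil n\rceil$ special points away from that piece. We require two properties. Each special point is joined to the midpoint of the straight piece by an exterior path and by an interior path, both of length $O(1)$. Every exterior path between two special points has length at least $2$. A rounded square with $\lceil n\rceil$ narrow notches, with the special points at their bottoms, has these properties.

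Enlarge the curve by a factor $\Lambda$, which will be large in terms of $n$ and $R_s$. Near the curve, use the arc length $\sigma$, measured from the midpoint of the straight piece, and the inward distance $u$.

Fix a smooth function $\psi:\mathbb R\to[0,1]$, supported in $(-1,1)$, with $\psi(0)=1$. Put $S=\Lambda\sqrt n$ and $\zeta=\sqrt n\,S^{-1/3}\le1$, and define
\[
T(\sigma)=\frac{n}{(\psi(\sigma/\Lambda)+\zeta)^2},\qquad \ell(\sigma)=\frac{S}{T(\sigma)} .
\]
Then $n/4\le T\le S^{2/3}$, and differentiation gives
\begin{equation}\label{eq:T}
|T'|\le CT^{3/2}/S\le C,\qquad |T''|\le C/\ell^2 .
\end{equation}
In particular, $T$ changes by a factor $1+O(n^{-1/2})$ over a length $O(\ell)$. The \emph{shell} is the set where $v:=u/T(\sigma)$ lies in $[0,1]$. Its thickness is $o(\Lambda)$. Place the start at $(\sigma,u)=(0,0)$ and the target at $(0,n)$, which is beyond the shell.

The level curves of $v$ have curvature $O(1/\ell^2)$. Over the straight piece, this follows from \eqref{eq:T}. Elsewhere $\ell=S^{1/3}$, and the curvature is at most a constant depending on $n$ times $1/\Lambda$.

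Put $\theta(\sigma)=\int_0^\sigma d\sigma/(\varepsilon\ell)$, with a small constant $\varepsilon$. A chord of a level curve over a $\theta$-interval of length $3/2$ then deviates from that curve by at most $1$ in $u$. We adjust $\varepsilon$, by a factor at most $2$, so that the period of $\theta$ is an even integer.

\emph{The obstacles.} Let $A$ be a large constant. Consider the levels $v=j/2^k\in[1/4,3/4]$ with $j$ odd. On each level, take the chords over the $\theta$-intervals $[i,i+3/2]$, where $i$ is even if $j\equiv1\pmod4$ and odd otherwise. Keep a chord if $A\le T/2^k\le8A$ on its whole interval. These chords are the obstacles.

Chords on the same level are far apart. Two different levels present near the same $\sigma$ differ by at least $A/(2T)$, while $\|\nabla v\|\le C/T$ by \eqref{eq:T}. Assumption \ref{as:sep} therefore holds for large $A$.

\emph{The cost of crossing.} Consider a safe point with $1/3\le v\le2/3$, and choose $k$ with $2A\le T/2^k<4A$ there. The $\theta$-interval of length $1/2$ centered at the point lies in some interval $[i,i+3/2]$. Chords over that interval are present on levels spaced $4\cdot2^{-k}\le16A/T$ apart. Since $n$ is large, they occur on both sides of the point.

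A safe path of length at most $\varepsilon\ell/10$ from the point stays between two consecutive such chords. Along it, $v$ changes by at most $C/T=C\ell/S$. Cut a safe path from $v=1/3$ to $v=2/3$ into consecutive pieces of this length. The last, possibly shorter, piece changes $v$ by at most $C/T\le1/6$. The whole path therefore has length at least $c_1S$, for a constant $c_1>0$.

\emph{The opening.} Environment $i$ is obtained by deleting the chords within distance $2$ of the normal segment that crosses the shell at the $i$th special point. All deleted chords lie within distance $o(\Lambda)$ of that point. In each of these environments, $L=O(\Lambda)$.

Fix the random choices of the strategy, and run it for travel $c_1S/2$ with no chord deleted. The robot does not cross the shell. For large $\Lambda$, it must travel at least $\Lambda$ between sensing chords that belong to two different openings. It thus senses the chords of only $O(\sqrt n)$ of the $\lceil n\rceil$ openings.

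For at least half of the values of $i$, this part of the run is therefore identical in environment $i$, and does not reach the target. Averaging over $i$ and over the random choices gives an environment with expected travel at least $c_1S/4\ge cL\sqrt n$.

\end{document}
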